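\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eq}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{\bf Dynamical Privacy in Distributed Linear Equation Solvers:\\
A One-Step Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed linear equation solver, each node holds one nontrivial
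equation and alternates between averaging and projection. Liu, Wu, Manchester
and Shi stated that, for two such solvers with public parameters, an
eavesdropper who sees all node states learns every local equation up to scale
under almost all initial conditions. In this paper, we derive this privacy loss
from one identity, applied to the first iteration only. The argument covers the
consensus+projection algorithm, and the projection consensus algorithm in the
average-first form analyzed in their proof, for all admissible weight matrices.
Their statement of the second solver displays a different, project-first
recursion. For that recursion the same argument works when the weight matrix is
invertible, and a four-node example shows that the claim is false without any
such assumption.
\end{abstract}

\section{Introduction}

Consensus algorithms allow a network to solve a system of linear equations
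whose rows are stored at different nodes. Each node averages the estimates of
its neighbors and uses the projection onto its own solution set to correct the
result \cite{nedic,shi}. No node transmits its equation, so one may hope that
the equations stay private.

Liu, Wu, Manchester and Shi \cite{liu} formalized this hope and answered it in
the negative. Their Theorem~1 concerns the consensus+projection algorithm (CPA)
and the projection consensus algorithm (PCA). It states that, when the
parameters are public, the trajectory of either algorithm reveals all local
equations up to scale under almost all initial conditions. Their proof first
characterizes recoverability along an infinite trajectory by two alternative
conditions, one involving affine independence of the iterates. It establishes
the necessity and the sufficiency of these conditions, and then bounds the set
of initial values at which they fail.

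In this paper, we show that no such characterization is needed. We also resolve
a discrepancy: the PCA is displayed in \cite{liu} with projection before
averaging, but is analyzed there with averaging before projection. Our results
are as follows.

\begin{itemize}
\item For $n$ nontrivial local equations and public parameters, the first two
network states determine all equations up to scale, unless the initial state
lies in one of $n$ explicit hyperplanes. This holds for the CPA and the
average-first PCA with any admissible weights, and for the project-first PCA
with invertible weights. A single short argument proves all three cases.
\item For the project-first PCA on four nodes with uniform weights, there is a
system in two unknowns that is \emph{not} recoverable from the whole
trajectory, under almost all initial conditions.
\end{itemize}

Thus Theorem~1 of \cite{liu} is obtained in full for the two recursions that
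its proof treats. Read literally with the displayed PCA, its part (ii) is
false, and we prove it with the added hypothesis of invertibility. The results
of \cite{liu} on differential privacy and local eavesdroppers are not
considered here.

Section~\ref{sec:model} sets up the model and reviews related work.
Section~\ref{sec:loss} states the two results and illustrates them, and
Section~\ref{sec:conc} concludes. The proofs are in the appendices and use no
outside results beyond elementary geometry and measure theory.

\medskip
\noindent{\bf Notation.} The $i$-th row of a matrix $\Hb$ is written
$\Hb_i^\top$, and $\Ib$ is the identity matrix. Hyperplanes are affine.
``Almost all'' refers to Lebesgue measure.

\section{Privacy Notions for Network Linear Equations}\label{sec:model}

\subsection{Distributed Solvers}

We work in the model of \cite{liu}. Nodes $1,\dots,n$ form a connected
undirected graph. A weight matrix $\Wb=[w_{ij}]\in\R^{n\times n}$ is
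\emph{admissible} if it is doubly stochastic, its diagonal is positive, and for
$i\neq j$ the entry $w_{ij}$ is positive exactly when $i$ and $j$ are adjacent.

The network is given a solvable system $\eq:\Hb\yb=\zb$ in the unknown
$\yb\in\R^m$, of which node $i$ holds the equation $\Hb_i^\top\yb=z_i$. As in
\cite[Appendix B]{liu}, the local equations are nontrivial: $\Hb_i\neq0$ for
every $i$. Let $\PP_i$ be the orthogonal projection onto the hyperplane
$\{\yb:\Hb_i^\top\yb=z_i\}$. The node states $\xb_i(t)\in\R^m$, stacked as
$\xb(t)\in\R^{nm}$, follow one of the recursions
\begin{align}
\text{[CPA]}\qquad
\xb_i(t+1)&=\sum_{j=1}^n w_{ij}\xb_j(t)
 +\alpha\big(\PP_i(\xb_i(t))-\xb_i(t)\big),\quad \alpha>0,\label{eq:cpa}\\
\text{[Average-first PCA]}\qquad
\xb_i(t+1)&=\PP_i\Big(\sum_{j=1}^n w_{ij}\xb_j(t)\Big),\label{eq:avg}\\
\text{[Project-first PCA]}\qquad
\xb_i(t+1)&=\sum_{j=1}^n w_{ij}\PP_j(\xb_j(t)).\label{eq:proj}
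\end{align}
Recursion \eqref{eq:cpa} is equation (5) of \cite{liu}, a discretization of a
flow in \cite{shi}. Recursion \eqref{eq:avg} is the projected consensus
algorithm of \cite[eq.~(3)]{nedic}. It is the one analyzed in
\cite[Appendix B]{liu}, where we read the neighborhood sums as including the
node itself. Recursion \eqref{eq:proj} is the one displayed as equation (6) of
\cite{liu}.

\subsection{Dynamics Eavesdroppers}

A \emph{global dynamics eavesdropper} knows which recursion is used and
observes $\xb(t)$ for all $t\geq0$. Rescaling a local equation does not change
its projection, so privacy is measured up to such rescalings.

\begin{definition}[following \cite{liu}]
Write $\eq\sim\eq'$ if each equation of $\eq'$ is a nonzero multiple of the
corresponding equation of $\eq$. A solver with public parameters is
computationally private for $\eq$ under $\xb(0)$ if some solvable system
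$\eq'\not\sim\eq$ of the same size generates the same trajectory from $\xb(0)$.
\end{definition}

\subsection{Related Works}

Recovering a local update by subtracting the known averaging term appears in
the work of Yan, Sundaram, Vishwanathan and Qi \cite{yan} on distributed online
learning. They also point out that the recovered gradient is parallel to the
private data vector. Farokhi, Shames, Rabbat and Johansson \cite{farokhi} study
the reconstruction of quadratic functions from gradient iterates. Solvers
designed to protect the local equations are proposed in \cite{liu,gade}.

The closest work is \cite{liu} itself. The geometric idea that we use, namely
that a point off a hyperplane and its projection determine the hyperplane, is
illustrated in Example~2 of that paper and underlies condition (a) of its
Lemma~1. Our contribution is to reduce the whole proof to this idea, in the
form of identity \eqref{eq:key} below, and to treat the project-first
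recursion.

\section{Dynamical Privacy Loss}\label{sec:loss}

\subsection{Recovery from One Iteration}

\begin{theorem}\label{thm:main}
Let $\eq$ be a solvable system with nonzero rows, and let $\Wb$ be admissible
and public. Suppose that the network runs one of the following:
\begin{itemize}
\item[(i)] the CPA \eqref{eq:cpa}, with $\alpha$ public;
\item[(ii)] the average-first PCA \eqref{eq:avg};
\item[(iii)] the project-first PCA \eqref{eq:proj}, with $\Wb$ invertible.
\end{itemize}
Then, for every $\xb(0)$ outside a union of $n$ hyperplanes of $\R^{nm}$, the
states $\xb(0)$ and $\xb(1)$ determine $\eq$ up to $\sim$. In particular, under
almost all initial conditions the solver is not computationally private for
$\eq$.
\end{theorem}

In each case, one iteration exposes a point $\ub_i$ and its projection
$\pb_i=\PP_i(\ub_i)$. The eavesdropper then writes down the equation
$(\ub_i-\pb_i)^\top\yb=(\ub_i-\pb_i)^\top\pb_i$.

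\medskip
\noindent{\bf Example 1.} A node holding $3y_1-y_2=5$ projects $(0,0)^\top$ to
$(\frac32,-\frac12)^\top$. The eavesdropper obtains
$-\frac32y_1+\frac12y_2=-\frac52$, which is the private equation multiplied by
$-\frac12$.

\subsection{Singular Weight Matrices}

The invertibility hypothesis in Theorem~\ref{thm:main}(iii) cannot be deleted,
even if the entire trajectory is observed.

\begin{theorem}\label{thm:counter}
Take the complete graph on four nodes with $w_{ij}=1/4$ for all $i,j$. Let
$m=2$, and let nodes $1,2,3,4$ hold, respectively,
\[
\eq:\qquad y_2=0,\qquad y_1=0,\qquad y_2=0,\qquad y_1=0.
\]
The project-first PCA \eqref{eq:proj} is computationally private for $\eq$
whenever $\xb_1(0)-\xb_2(0)$ and $\xb_3(0)-\xb_4(0)$ are linearly independent,
and hence under almost all initial conditions.
\end{theorem}

\noindent{\bf Example 2.} In the setting of Theorem~\ref{thm:counter}, start
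from $\xb_1(0)=(1,0)^\top$, $\xb_3(0)=(0,1)^\top$ and $\xb_2(0)=\xb_4(0)=0$.
Both $\eq$ and the inequivalent system
\[
\eq':\qquad y_1+y_2=0,\qquad y_1-y_2=0,\qquad y_1-y_2=0,\qquad y_1+y_2=0
\]
produce $\xb_i(t)=(2^{-t-1},0)^\top$ for all $i$ and all $t\geq1$.

\medskip
The two forms of the PCA are closely related: along \eqref{eq:proj}, the
transmitted vectors $\PP_i(\xb_i(t))$ obey \eqref{eq:avg}. They nevertheless
differ for a dynamics eavesdropper. The states of \eqref{eq:avg} are the
projections themselves, whereas the states of \eqref{eq:proj} are only their
averages.

\section{Conclusions}\label{sec:conc}

With public parameters, nontrivial local equations and almost any initial
state, one iteration of the CPA or of the average-first PCA discloses every
local equation up to scale. The same holds for the project-first PCA with
invertible weights, and it can fail with singular weights. We have not
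classified the singular weight matrices for which it fails.

\section*{Appendices}

\subsection*{A. Proof of Theorem \ref{thm:main}}

From $\xb(0)$, $\xb(1)$ and the public parameters, compute for each node $i$
\[
\begin{array}{lll}
\text{(i)} & \ub_i=\xb_i(0), &
 \pb_i=\xb_i(0)+\alpha^{-1}\big(\xb_i(1)-\sum_j w_{ij}\xb_j(0)\big);\\[5pt]
\text{(ii)} & \ub_i=\sum_j w_{ij}\xb_j(0),\quad & \pb_i=\xb_i(1);\\[5pt]
\text{(iii)} & \ub_i=\xb_i(0), & \pb_i=\sum_j[\Wb^{-1}]_{ij}\,\xb_j(1).
\end{array}
\]
In each case, the recursion at $t=0$ says that $\pb_i=\PP_i(\ub_i)$. This means
that $\ub_i-\pb_i=\lambda_i\Hb_i$ for some $\lambda_i\in\R$, and that
$\Hb_i^\top\pb_i=z_i$. Therefore
\begin{equation}\label{eq:key}
\big(\ub_i-\pb_i,\ (\ub_i-\pb_i)^\top\pb_i\big)=\lambda_i\,(\Hb_i,\ z_i).
\end{equation}
The left side depends only on the observations, and it is nonzero unless
$\Hb_i^\top\ub_i=z_i$. When it is nonzero, the $i$-th equation of \emph{every}
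system consistent with the observations is a nonzero multiple of it, by
\eqref{eq:key} applied to that system.

Finally, $\Hb_i^\top\ub_i=z_i$ is an affine equation in $\xb(0)$, in which the
coefficient of $\xb_i(0)$ is $\Hb_i^\top$ or $w_{ii}\Hb_i^\top$ and so is
nonzero. It therefore defines a hyperplane of $\R^{nm}$. Outside these $n$
hyperplanes, whose union has measure zero, $\eq$ is determined up to $\sim$.
\qed

\subsection*{B. Proof of Theorem \ref{thm:counter}}

The construction is the classical ``elbow-up, elbow-down'' ambiguity of a
planar two-link arm.

For lines $L_1,L_2$ through the origin of $\R^2$, let $\eq(L_1,L_2)$ be a
homogeneous system whose four equations have solution sets
$L_1,L_1^\perp,L_2,L_2^\perp$. It is solvable and has nonzero rows. If $\Rb_k$
is the reflection across $L_k$, the projections onto $L_k$ and $L_k^\perp$ are
$(\Ib+\Rb_k)/2$ and $(\Ib-\Rb_k)/2$. So \eqref{eq:proj} reads, for every $i$,
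\[
\xb_i(t+1)=\frac18\Big(\sum_{j=1}^4\xb_j(t)
 +\Rb_1\big(\xb_1(t)-\xb_2(t)\big)+\Rb_2\big(\xb_3(t)-\xb_4(t)\big)\Big).
\]
The four states agree for $t\geq1$, and from then on $\xb(t+1)=\xb(t)/2$. Put
$\db_1=\xb_1(0)-\xb_2(0)$ and $\db_2=\xb_3(0)-\xb_4(0)$. The entire trajectory
thus depends on $L_1,L_2$ only through the vector $\Rb_1\db_1+\Rb_2\db_2$.

The given system is $\eq(L,L)$, where $L$ is the line $y_2=0$. Let $\Rb$ be the
reflection across $L$, and suppose that $\db_1,\db_2$ are linearly independent.
Then so are $\ab=\Rb\db_1$ and $\bb=\Rb\db_2$. Let $\Sb$ be the reflection
across the line spanned by $\ab+\bb$. Since $\ab$ is not on that line,
\[
\Sb\ab+\Sb\bb=\ab+\bb,\qquad \Sb\ab\neq\ab .
\]
Two nonzero plane vectors of equal length are exchanged by the reflection
across some line through the origin: their perpendicular bisector if they
differ, and their span otherwise. We may therefore choose lines $L_1,L_2$ with
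$\Rb_1\db_1=\Sb\ab$ and $\Rb_2\db_2=\Sb\bb$.

Now $\Rb_1\db_1+\Rb_2\db_2=\Rb\db_1+\Rb\db_2$, so $\eq(L_1,L_2)$ and $\eq(L,L)$
generate the same trajectory. But $\Rb_1\db_1\neq\Rb\db_1$, so $L_1\neq L$ and
the two systems are inequivalent. The excluded initial states form the zero set
of the nonzero polynomial $\det[\db_1\ \db_2]$, which has measure zero. \qed

\end{document}
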